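# GLOBAL QUADRATIC CONVERGENCE OF A NEWTON-LIKE METHOD FOR DISCRETE ELLIPTIC EQUATIONS OF BOUNDED RELATIVE CURVATURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider systems $g(u)=0$ whose Jacobians are nonsingular, diagonally dominant M-matrices, and whose second derivatives are bounded, row by row, by $1/\delta$ times the first derivatives. Diode networks, the semiconductor Poisson equation and nonconvex viscous Hamilton–Jacobi equations give rise to such systems. We present a Newton-like method, using one linear solve per step, for which $1-\exp(-\|u^k-u^*\|_\infty/\delta)$ is at least squared at every step. This holds from any subsolution, however distant from the solution $u^*$, and involves no dimension or condition number. Over the whole class, no deterministic method which evaluates $g$ and its derivatives can improve the resulting step count by more than a factor of two and an additive constant. From an arbitrary initial vector, a two-phase version needs an additional term logarithmic in a condition number. We show that a term of nearly this size is unavoidable.

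## 1. Introduction.

We wish to solve

$$g(u)=0, \tag{1.1}$$

where $g:\mathbb R^n\to\mathbb R^n$ is twice continuously differentiable and obeys a maximum principle. The examples we have in mind are the nodal equations

$$AC(A^Tu)+f(u)=0 \tag{1.2a}$$

of a network with reduced incidence matrix $A$ and arc characteristics $C$, and monotone discretizations of such equations as

$$-\Delta u+e^{u-v}-e^{w-u}=k(x) \tag{1.2b}$$

and

$$u-\nu\Delta u+H(x,\nabla u)=0. \tag{1.2c}$$

To describe their common structure, regard the indices $1,\dots,n$ as nodes, and add a ground node $0$ at which every vector has the value zero. There are unique coefficients $a_{ij}(u)$ such that

$$(g'(u)y)_i=\sum_j a_{ij}(u)(y_i-y_j), \tag{1.3}$$

where $j$ runs over $\{0,\dots,n\}\setminus\{i\}$. For $\delta>0$ we say that $g$ belongs to the class $E(\delta)$ if $g'(u)$ is nonsingular for all $u$, and

$$\delta\,|g_i''(u)(y,y)|\le\sum_j a_{ij}(u)(y_i-y_j)^2\qquad\text{for all } i,\ u,\ y. \tag{1.4}$$

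For fixed $i$ the differences $y_i-y_j$ are arbitrary, so (1.4) contains the ellipticity condition $a_{ij}\ge0$. It requires neither symmetry nor convexity, and it puts no bound on the sizes or ratios of the $a_{ij}$. For a network of resistors and diodes, $\delta$ is the thermal voltage. For (1.2b) and (1.2c), under the conditions given in § 5, it is independent of the mesh.

Bank and Rose [4] studied (1.2a) and (1.2b) by means of the iteration

$$(I/s_k+g'(u^k))x=-g(u^k),\qquad u^{k+1}=u^k+x, \tag{1.5}$$

with the product $s_k\|g(u^k)\|_2$ held constant. They proved global, ultimately quadratic convergence if this constant is at most $k_1/L$, where $k_1$ is the modulus of monotonicity of $g$ and $L$ is a Lipschitz constant for $g'$. Their estimates allow on the order of $L\|g(u^0)\|_2/k_1^2$ steps before rapid convergence begins. This number depends on the scaling and conditioning of the equations, and for diodes it is exponential in the initial error. We ask how many steps are really needed, and which parameters achieve that number.

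We make two changes in (1.5). Each equation receives its own parameter $s_i$, determined by $s_i|g_i|=\delta$, and each component of the correction is then lengthened:

$$\bigl(\delta^{-1}\operatorname{diag}|g(u^k)|+g'(u^k)\bigr)x=-g(u^k), \tag{1.6a}$$

$$u_i^{k+1}=u_i^k-\delta\,\operatorname{sgn}(x_i)\ln(1-|x_i|/\delta). \tag{1.6b}$$

The maximum principle guarantees $|x_i|<\delta$. The matrix in (1.6a) has the sparsity of $g'$, and is symmetric when $g'$ is.

Throughout, $\|\cdot\|$ is the maximum norm, and inequalities, products and functions of vectors are taken componentwise. We call $u$ a *subsolution* if $g(u)\le0$ and a *supersolution* if $g(u)\ge0$. In applications a constant vector often serves.

In § 2 we suppose that $g\in E(\delta)$ has a zero $u^*$ and that $u^0$ is a subsolution or a supersolution. We show that the errors $R_k=\|u^k-u^*\|$ satisfy

$$1-e^{-R_{k+1}/\delta}\le\bigl(1-e^{-R_k/\delta}\bigr)^2,\qquad k=0,1,2,\dots. \tag{1.7}$$

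Consequently $R_k\le\varepsilon$ as soon as

$$k\ge\frac{R_0}{\delta\ln2}+\log_2\ln(1+\delta/\varepsilon). \tag{1.8}$$

We also give a stopping test and a strategy for unknown $\delta$. Section 3 treats arbitrary $u^0$, at the price of a larger constant and an additional $3\log_2\kappa$ steps, where $\kappa$ is a condition number of $g'(u^*)$.

In § 4 we prove lower bounds over the class $E(\delta)$ for all deterministic methods, even those using derivatives of every order. A count valid in all dimensions must contain the second term of (1.8) and half of the first, up to an additive constant. The term in $\log\kappa$ cannot be reduced by more than a factor of order $\log\log\kappa$. Section 5 contains applications.

Several ingredients have a history. For $n=1$, (1.6) reduces to the logarithmic damping familiar from circuit and device simulation [5], [12]. Iteration (1.5) is now called pseudo-transient continuation [9]. Shifts proportional to the individual residuals appear, with a local quadratic convergence result for multilinear systems, in [16]. Writing an elliptic scheme in terms of differences follows Oberman [14], and the substitution behind Lemma 2 is that of Cole and Hopf.

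The classical monotone Newton theorem [15, § 13.3] assumes convexity. Generalized quasilinearization [11] relaxes this assumption, but its quadratic estimates contain constants depending on the problem.

The closest global rates known to us are for gradient mappings. For a single arc, (1.4) is Bach's generalized self-concordance [3]. Under conditions of this kind, the methods of [1], [7], [10] have step counts of the product form $(R/\delta)\log(1/\varepsilon)$, where $R$ is a diameter, and each step solves a constrained quadratic program. Doikov [8] obtains the product form for an iteration of type (1.5), with a Euclidean diameter, which can be $\sqrt n$ times the diameter in the maximum norm. In (1.8) the product becomes a sum and the logarithm becomes a double logarithm. Each step is one linear system, and $g$ need not be a gradient.

## 2. Iteration from a subsolution.

Replacing $g(u)$ by $g(\delta u)$ reduces $E(\delta)$ to $E(1)$. Replacing it by $-g(-u)$ preserves the class and exchanges subsolutions with supersolutions. Both substitutions commute with (1.6), so in proofs we take $\delta=1$ and work with subsolutions. Note also that $E(\delta)\subset E(\delta')$ for $0<\delta'<\delta$.

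We first record the usual maximum principle in the form we need.

**LEMMA 1.** *Let $g\in E(\delta)$, $J=g'(u)$ and $M=J+\operatorname{diag}b$, where $b\ge0$. Then $M^{-1}\ge0$, and every component of $M^{-1}b$ lies in $[0,1)$. Moreover, $g(u)\le g(v)$ implies $u\le v$.*

*Proof.* Draw an arc from $i$ to $j$ when $a_{ij}(u)>0$. Every node has a path to ground. Otherwise the rows of $J$ belonging to nodes without such a path would involve only those nodes and would have zero sums, making $J$ singular.

Suppose $Jy\ge0$ and $y$ has a negative minimum. By (1.3), the minimum is attained at every successor of a node which attains it. It is therefore attained at ground, which is impossible. Hence $J^{-1}\ge0$.

This argument shows that any matrix of the form (1.3), with nonnegative coefficients which are positive on the arcs just drawn, has a nonnegative inverse. It applies to $M$. It also applies to $\int_0^1g'(u+t(v-u))\,dt$, which proves the last assertion.

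Finally, $z=M^{-1}b\ge0$ satisfies $Jz=b(1-z)$. If $\max z_i\ge1$, then $(Jz)_i\le0$ at every maximizing node. The maximum then propagates to ground, again a contradiction. □

Thus $g$ has at most one zero. Taking $b=|g(u^k)|/\delta$ shows that (1.6) is always defined.

The next lemma replaces Taylor's formula. It has no remainder term and holds for increments of any size.

**LEMMA 2.** *Let $g\in E(1)$ and $J=g'(u)$. For every $y\in\mathbb R^n$,*

$$e^{-y}\,J(e^y-1)\le g(u+y)-g(u)\le e^{y}\,J(1-e^{-y}). \tag{2.1}$$

*Proof.* Fix $i$ and write $g_i(u)=G(d)$, where the $n$ differences $d_j=u_i-u_j$ serve as coordinates. Then $\partial G/\partial d_j=a_{ij}$, and (1.4) reads

$$|G''(p,p)|\le\sum_j a_{ij}p_j^2\qquad\text{for all }p. \tag{2.2}$$

Put $\Delta_j=y_i-y_j$. For $c=\pm1$, join $d$ to $d+\Delta$ by the curve

$$d_j(t)=d_j+c\ln\bigl(1+t(e^{c\Delta_j}-1)\bigr),\qquad 0\le t\le1 .$$

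It satisfies $\ddot d_j=-c\,\dot d_j^{\,2}$. Hence $\phi(t)=cG(d(t))$ has

$$\ddot\phi=c\,G''(\dot d,\dot d)-\sum_j a_{ij}\dot d_j^{\,2}\le0,$$

with the derivatives of $G$ evaluated at $d(t)$. Therefore $\phi(1)-\phi(0)\le\dot\phi(0)$. The two choices of $c$ give

$$\sum_j a_{ij}(u)(1-e^{-\Delta_j})\le g_i(u+y)-g_i(u)\le\sum_j a_{ij}(u)(e^{\Delta_j}-1). \tag{2.3}$$

Factor $e^{-y_i}$ from the left side and $e^{y_i}$ from the right. Since $e^y-1$ and $1-e^{-y}$ vanish at ground, (1.3) yields (2.1). □

We now examine one step, in slightly greater generality than (1.6). Define

$$\lambda(R)=R-\ln(2-e^{-R}),\qquad R\ge0. \tag{2.4}$$

Then $\lambda(0)=0$, $0\le\lambda'<1$ and $1-e^{-\lambda(R)}=(1-e^{-R})^2$.

**PROPOSITION 1.** *Let $g\in E(1)$, $u\in\mathbb R^n$ and $0<\alpha\le1$. Given a vector $r\ge0$, define $u^+$ by*

$$(g'(u)+\alpha\operatorname{diag}r)x=r,\qquad u^+=u-\alpha^{-1}\ln(1-\alpha x). \tag{2.5}$$

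*Then $u^+\ge u$, and the following hold.*

(a) *If $\alpha=1$, then $g(u^+)\le g(u)+r$.*

(b) *If $g(u)+r\ge0$, $g(u^*)=0$ and $u^*-u\le R$ for a number $R\ge0$, then $u^*-u^+\le\lambda(R)$.*

*Proof.* Let $J=g'(u)$. Lemma 1 gives $0\le\alpha x<1$, so $u^+$ is defined and $u^+\ge u$. If $\alpha=1$, then $Jx=r(1-x)$, and the right half of (2.1) becomes

$$g(u^+)-g(u)\le(1-x)^{-1}Jx=r .$$

This proves (a).

For (b), put

$$z=e^{u^*-u}-1,\qquad Z=e^R-1,\qquad B=1+(1+\alpha)Z,$$

so that $-1<z\le Z$. The left half of (2.1) gives $Jz\le-(1+z)g(u)\le(1+z)r$. Hence

$$(J+\alpha\operatorname{diag}r)z\le\bigl(1+(1+\alpha)z\bigr)r\le Br .$$

By Lemma 1,

$$x\ge z/B. \tag{2.6}$$

It follows that

$$u_i^*-u_i^+\le\ln(1+z_i)+\alpha^{-1}\ln(1-\alpha z_i/B).$$

The derivative of the right side with respect to $z_i$ is $(1+z_i)^{-1}-(B-\alpha z_i)^{-1}$, which is nonnegative on $(-1,Z]$. We may therefore replace $z_i$ by $Z$. With $q=Z/(1+Z)=1-e^{-R}$, we obtain

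$$u_i^*-u_i^+\le R-\alpha^{-1}\ln(1+\alpha q)\le R-\ln(1+q)=\lambda(R),$$

where the second inequality uses the concavity of the logarithm. □

Taking $r=-g(u)$ leads to our main result.

**THEOREM 1.** *Let $g\in E(\delta)$, let $u^0$ be a subsolution, and define $u^k$ by* (1.6). *The $u^k$ form a nondecreasing sequence of subsolutions. If $g$ has a supersolution, then it has a zero $u^*$, and $u^k\to u^*$. In that case* (1.7) *holds for every $k$, and $\|u^k-u^*\|\le\varepsilon$ whenever* (1.8) *holds. The same is true with subsolutions and supersolutions interchanged and the order reversed.*

*Proof.* At a subsolution, (1.6) is (2.5) with $\alpha=1$ and $r=-g(u^k)$. The first assertion follows from Proposition 1(a).

By Lemma 1 a supersolution bounds the iterates from above, so they converge. Since $0\le x\le u^{k+1}-u^k$, the corrections tend to zero. The matrices in (1.6a) remain bounded, so $g(u^k)\to0$. The limit is thus a zero $u^*$, and $u^k\le u^*$ for all $k$.

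Proposition 1(b) now gives (1.7). By induction,

$$1-e^{-R_k}\le(1-e^{-R_0})^{2^k}\le\exp(-2^ke^{-R_0}). \tag{2.7}$$

Under (1.8) the right side is at most $\varepsilon/(1+\varepsilon)\le1-e^{-\varepsilon}$. □

Equality holds in (1.7) at every step for $n=1$, $\delta=1$, $g(u)=1-e^{-u}$ and any $u^0<0$.

A small correction in (1.5) may merely reflect a small $s_k$, as noted in [4, § 4]. For (1.6) it certifies a small error.

**COROLLARY 1.** *Let $g\in E(\delta)$ have a zero $u^*$, and let $u^k$ be a subsolution or a supersolution. If the solution of* (1.6a) *satisfies $\|x\|<\delta/2$, then*

$$\|u^{k+1}-u^*\|\le\frac{\|x\|^2}{\delta-2\|x\|}.$$

*Proof.* Take $R=R_k$ and $\alpha=1$ in (2.6). Then $\|x\|\ge Z/(1+2Z)=q/(1+q)$, so $q\le\|x\|/(1-\|x\|)<1$. Now use $R_{k+1}\le-\ln(1-q^2)\le q^2/(1-q^2)$. □

When $\delta$ is unknown, we start with a subsolution $u$ and a generous trial value $\theta$, and repeat the following procedure.

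*Algorithm step*

(1) compute $u^+$ from $u$ by (1.6), with $\theta$ in place of $\delta$;

(2) if $g(u^+)\le0$ then $u\leftarrow u^+$

(3) else $\theta\leftarrow\theta/2$.

**COROLLARY 2.** *Let $g\in E(\delta)$ have a zero, and start from a subsolution with trial value $\theta_0\ge\delta$. Then line* (3) *is executed at most $\lceil\log_2(\theta_0/\delta)\rceil$ times in all. The accepted iterates satisfy* (1.7)*, and hence the step bound* (1.8)*, with $\delta/2$ in place of $\delta$.*

*Proof.* If $\theta\le\delta$, then $g\in E(\theta)$ and the step is accepted. This bounds the number of rejections and shows that $\theta>\delta/2$ throughout. After scaling $\delta/2$ to one, each accepted step has the form (2.5) with $\alpha=\delta/(2\theta)<1$. Proposition 1(b) applies, and $u^+\le u^*$ by line (2). □

## 3. Arbitrary initial vectors.

When no subsolution or supersolution is at hand, the iteration can be used to find one. Let $D(u)$ be the vector of diagonal entries of $g'(u)$, so that $D_i=\sum_ja_{ij}>0$. Set

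$$J_*=g'(u^*),\qquad D_*=D(u^*),\qquad \kappa=\|J_*^{-1}D_*\|. \tag{3.1}$$

Thus $\kappa\ge1$ is the norm of the inverse Jacobian after the rows have been scaled to give a unit diagonal. For the five-point discretization of (1.2b) on a square with Dirichlet conditions, $\kappa=O(h^{-2})$.

Write $\omega(y)=\max|y_i-y_j|$, the maximum being over all nodes including ground. For $g\in E(1)$ we have

$$g(u+y)-g(u)\le(e^{\omega(y)}-1)D(u),\qquad D(u+y)\le e^{\omega(y)}D(u). \tag{3.2}$$

The first inequality follows from (2.3). For the second, use the notation of Lemma 2 and let $\mathbf 1$ be the vector of ones. Polarizing (2.2) gives

$$\Bigl|\frac{d}{dt}D_i(u+ty)\Bigr|=|G''(\Delta,\mathbf 1)|\le\Bigl(\sum_ja_{ij}\Delta_j^2\Bigr)^{1/2}\Bigl(\sum_ja_{ij}\Bigr)^{1/2}\le\omega(y)D_i(u+ty),$$

and we integrate over $0\le t\le1$.

Given any $u^0$, define

$$\rho=\max(g(u^0),0)+\delta D(u^0),\qquad \tilde g(v)=g(v)-\rho\,e^{(u^0-v)/\delta}. \tag{3.3}$$

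In network terms, each node is fed through an extra diode, strong enough to make $u^0$ a subsolution. Its current decays exponentially as the potential rises, which limits the overshoot.

*Algorithm solve*

(1) $v\leftarrow u^0$;

(2) until $g(v)\ge0$, update $v$ by (1.6) applied to $\tilde g$;

(3) continue from $v$ by (1.6) applied to $g$.

**THEOREM 2.** *Let $g\in E(\delta)$ have a zero $u^*$. Let $u^0$ be arbitrary, $R=\|u^0-u^*\|$ and $0<\varepsilon\le\delta$. Algorithm solve reaches an error of at most $\varepsilon$ after no more than*

$$18R/\delta+3\log_2\kappa+\log_2\ln(1+\delta/\varepsilon)+5 \tag{3.4}$$

*linear solves. Every step of line* (3) *satisfies* (1.7).

*Proof.* Take $\delta=1$. The term added in (3.3) increases $a_{i0}$ by $\rho_ie^{u_i^0-v_i}$, and its second derivative has the same magnitude. Hence $\tilde g\in E(1)$. Also $\tilde g(u^0)\le0$.

We construct a supersolution. Put

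$$p=J_*^{-1}(\rho\,e^{u^0-u^*})\ge0,\qquad \bar v=u^*+\ln(1+p).$$

The left half of (2.1), applied at $u^*$, gives

$$g(\bar v)\ge(1+p)^{-1}J_*p=\rho\,e^{u^0-\bar v}.$$

Thus $\tilde g(\bar v)\ge0$. By Theorem 1 and Lemma 1, $\tilde g$ has a zero $v^*$ with $u^0\le v^*\le\bar v$.

Since $\omega(u^0-u^*)\le2R$, (3.2) gives $\rho\le(2e^{2R}-1)D_*$. Therefore

$$1+p\le1+\kappa e^R(2e^{2R}-1)\le2\kappa e^{3R}.$$

With $S=4R+\ln(2\kappa)$ we conclude that

$$0\le v^*-u^0\le S,\qquad v^*-u^*\le S. \tag{3.5}$$

Suppose that line (2) runs for $\lceil2S/\ln2\rceil$ steps and produces $v$. Then $u^0\le v\le v^*$. By (2.7), the error $t=\|v^*-v\|$ satisfies $1-e^{-t}\le\exp(-e^S)$. Using $e^s-1\ge s^2$ for $s\ge0$, we get

$$e^t-1\le\bigl(\exp(e^S)-1\bigr)^{-1}\le e^{-2S}.$$

The vectors $v^*-v$ and $v-u^0$ are nonnegative, so $\omega(v^*-v)\le t$ and $\omega(v-u^0)\le S$. By (3.2),

$$g(v^*)-g(v)\le(e^t-1)D(v)\le e^{-S}D(u^0).$$

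On the other hand, $g(v^*)=\rho\,e^{u^0-v^*}\ge e^{-S}D(u^0)$. Hence $g(v)\ge0$, and line (2) stops by this step.

Whenever it stops, $u^*\le v\le v^*\le u^*+S$. Theorem 1 then applies to line (3), with initial error at most $S$. The total number of steps is at most

$$3S/\ln2+\log_2\ln(1+1/\varepsilon)+2,$$

which does not exceed (3.4). □

The same estimates show that exact preservation of the sign of $g$ is not essential in Theorem 1. We write $\lambda^N$ for the $N$th iterate of (2.4).

**PROPOSITION 2.** *Let $g\in E(1)$ have a zero $u^*$, let $u^0$ be a subsolution, and put $R=\|u^0-u^*\|$. Suppose that each $u^{k+1}$ lies within $\eta$ of the vector given by* (2.5) *with $u=u^k$, $\alpha=1$ and $r=\max(-g(u^k),0)$. If $\gamma=10N\kappa e^R\eta\le1$, then*

$$\|u^N-u^*\|\le\lambda^N(R)+\gamma .$$

*Proof.* Proposition 1(b) and $0\le\lambda'<1$ give $u^*-u^k\le\lambda^k(R)+k\eta$. Since $N\eta\le\gamma/10$, it remains to show that $u^N-u^*\le\gamma$.

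Let $\beta=5e^R\eta$. Suppose $g(v)\le N\beta D_*$, and put $W=\max_ie^{v_i-u_i^*}$. By (2.1), $J_*(e^{v-u^*}-1)\le WN\beta D_*$. Hence $W-1\le W\gamma/2$, and

$$v-u^*\le-\ln(1-\gamma/2)\le\min(\gamma,\ln2). \tag{3.6}$$

It therefore suffices to prove $g(u^k)\le k\beta D_*$ for $k\le N$. This holds for $k=0$. Assume it for some $k<N$, and let $v\ge u^k$ be the result of the exact step. Proposition 1(a) gives $g(v)\le k\beta D_*$. By (3.6), $\omega(v-u^*)\le R+\tfrac1{10}+\ln2$. Then (3.2) and $\eta\le\tfrac1{10}$ yield

$$g(u^{k+1})\le k\beta D_*+(e^{2\eta}-1)\,2e^{R+1/10}D_*\le(k+1)\beta D_*. \qquad\square$$

Thus, in units of $\delta$, it is enough to compute each iterate to $O(R+\log(N\kappa/\varepsilon))$ digits.

## 4. Lower bounds.

By an *$N$-point method* we mean any deterministic procedure which selects $N$ points of $\mathbb R^n$ in succession, is told $g$ and all its derivatives at each, and then returns a vector. Its other computations are unrestricted. In particular, $N$ steps of (1.6) form an $N$-point method.

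We use the resisting oracle technique of Nemirovsky and Yudin [13], in which $g$ is constructed while the method runs. See [2] for its application to second-order convex minimization. The difficulty here is to conceal information without violating (1.4).

Given $\mu>0$, choose a smooth function $\chi$ with $\chi=0$ on $(-\infty,\mu]$, $0\le\chi'\le1$, and $\chi'=1$ on $[2\mu,\infty)$. Put $\Psi(t)=\int_0^t\tanh\chi(s)\,ds$. Then $\Psi$ vanishes near zero, and

$$0\le\Psi'<1,\qquad 0\le\Psi''\le1-(\Psi')^2, \tag{4.1a}$$

$$\ln\cosh\bigl(\max(t-2\mu,0)\bigr)\le\Psi(t)\le t\qquad(t\ge0). \tag{4.1b}$$

**LEMMA 3.** *Let $I\subset\{1,\dots,n\}\setminus\{i\}$ have $m$ elements. Let $\sigma\in[-1,1]^I$ have sum zero, and let $|c|\le1$. Then*

$$g_i(u)=u_i-\frac1m\sum_{j\in I}u_j-c\,\Psi\Bigl(\frac1m\sum_{j\in I}\sigma_ju_j\Bigr) \tag{4.2}$$

*satisfies* (1.4) *with $\delta=1$.*

*Proof.* Put $b=c\Psi'$, so that $|b|<1$. Then $a_{ij}=(1+b\sigma_j)/m$ for $j\in I$, and the other coefficients vanish. Let $\Delta_j=y_i-y_j$. Since $\sigma$ has sum zero, the Cauchy–Schwarz inequality gives

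$$|g_i''(y,y)|=|c|\Psi''\Bigl(\frac1m\sum_j\sigma_j\Delta_j\Bigr)^2\le\Psi''\Bigl(\frac1m\sum_j\frac{\sigma_j^2}{1+b\sigma_j}\Bigr)\sum_ja_{ij}\Delta_j^2 .$$

Now $\sigma_j^2/(1+b\sigma_j)\le(1-b\sigma_j)/(1-b^2)$, and the mean of the right side is $1/(1-b^2)$. Finally, $\Psi''\le1-b^2$ by (4.1a). □

We select the vectors $\sigma$ as follows. Given at most $N$ vectors in $\mathbb R^m$, consider the polytope of all $\sigma\in[-1,1]^m$ orthogonal to them and to $\mathbf 1$. It contains zero, so it has a vertex. At a vertex at least $m-N-1$ coordinates equal $\pm1$, and hence

$$\tau(\sigma):=\frac1m\sum_j\sigma_j^2\ge1-\frac{N+1}m. \tag{4.3}$$

We say that such a vertex is *hidden* from the given vectors. If $\sigma$ is hidden from the restriction of a point $u$ to $I$, the last term of (4.2) vanishes near $u$. An evaluation of that equation at $u$ then reveals neither $\sigma$ nor $c$.

**THEOREM 3.** *Let $N\ge0$ and $R,\varepsilon,\delta>0$ satisfy*

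$$\tanh\frac{\varepsilon}{2\delta}<\Bigl(\tanh\frac R{4\delta}\Bigr)^{2^N}. \tag{4.4}$$

*There is an $n$ such that every $N$-point method on $\mathbb R^n$ has error greater than $\varepsilon$ for some smooth $g\in E(\delta)$ with $g(0)\le0$ and $\|u^*\|\le R$.*

*Proof.* Take $\delta=1$. Arrange the nodes in layers $I_1,\dots,I_N$ of $m$ nodes each, followed by a layer $I_{N+1}$ with one node. Each layer $I_l$ carries a vector $\sigma^l$. For $l\le N$ it is a hidden vector to be chosen below, and $\sigma^{N+1}=\pm1$.

For $i\in I_1$ let

$$g_i(u)=u_i-\tfrac12R(1+\sigma_i^1).$$

For $i\in I_{l+1}$ use (4.2) with $I=I_l$, $\sigma=\sigma^l$ and $c=\sigma_i^{l+1}$. The Jacobian is unit triangular, so $g\in E(1)$ by Lemma 3. Clearly $g(0)\le0$. Solving layer by layer, we find

$$u^*=\tfrac12R+s_l\sigma^l\ \text{ on } I_l,\qquad s_1=\tfrac12R,\qquad s_{l+1}=\Psi(\tau(\sigma^l)s_l). \tag{4.5}$$

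By (4.1b), $0\le s_l\le R/2$. Hence $0\le u^*\le R$.

When the method selects its $k$th point, choose $\sigma^k$ hidden from the restrictions to $I_k$ of the first $k$ points. The equations of layers $1,\dots,k$ are now determined. For the later layers, report the values and derivatives of (4.2) without its last term. These reports are correct for the final $g$, because every $\sigma^l$ with $k\le l\le N$ is chosen hidden from the $k$th point.

No report depends on $\sigma^{N+1}$. The two choices of this sign give solutions which differ by $2s_{N+1}$ at the last node. For one of them the error is at least $s_{N+1}$.

Let $\Lambda(s)=\ln\cosh s$. By (4.1b), (4.3) and (4.5), $s_{N+1}$ has a lower bound, independent of the method, which tends to $\Lambda^N(R/2)$ as $m\to\infty$ and $\mu\to0$. The identity

$$\tanh\frac{\Lambda(s)}2=\frac{\cosh s-1}{\cosh s+1}=\tanh^2\frac s2$$

shows that (4.4) is equivalent to $\varepsilon<\Lambda^N(R/2)$. Suitable $m$ and $\mu$ therefore give $s_{N+1}>\varepsilon$. □

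**COROLLARY 3.** *Let $R\ge2\delta$ and $0<\varepsilon\le\delta$. Suppose that in every dimension some $N$-point method has error at most $\varepsilon$ for all smooth $g\in E(\delta)$ with $g(0)\le0$ and $\|u^*\|\le R$. Then*

$$N\ge\frac R{2\delta\ln2}+\log_2\ln(1+\delta/\varepsilon)-2. \tag{4.6}$$

*Proof.* Take $\delta=1$. Since (4.4) must fail, $2^N\ln\coth(R/4)\ge\ln\coth(\varepsilon/2)$. Now use

$$\coth\frac\varepsilon2\ge\frac2\varepsilon\ge1+\frac1\varepsilon,\qquad \ln\coth\frac R4\le\frac2{e^{R/2}-1}\le4e^{-R/2}. \qquad\square$$

The bounds (1.8) and (4.6) differ only by a factor of two in the first term and an additive constant.

We next show that the subsolution hypothesis cannot simply be dropped. Without it, no fixed number of evaluations suffices even to halve an initial error of size $\delta$.

**THEOREM 4.** *For each $N\ge1$ there is an $n$ such that every $N$-point method on $\mathbb R^n$ has error at least $\delta/2$ for some smooth $g\in E(\delta)$ with*

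$$\|u^*\|\le\delta,\qquad\kappa\le(81N)^{N+2}.$$

*Proof.* Take $\delta=1$ and set

$$s=\frac1{2N},\qquad K=80N,\qquad \ell=\frac sK=\frac{s^2}{40},\qquad m=2N+2,\qquad\mu=\frac s8 .$$

Every hidden vector has $\tau(\sigma)\ge\frac12$. Hence, by (4.1b),

$$\Psi(s\tau(\sigma))\ge\ln\cosh(s/4)\ge\ell. \tag{4.7}$$

We define *blocks* recursively. A block is attached to an existing input node $a$, and has a label $b\in[-1,1]$ and an output node $i$. A *chain* is a sequence of blocks, each attached to the output of its predecessor.

A block of level $0$ consists of its output node alone, with $g_i(u)=u_i-u_a-b\ell$.

A block of level $l\ge1$ has its own hidden vector $\sigma\in\mathbb R^m$ and contains $m$ chains starting at $a$. The $j$th chain consists of $K$ blocks of level $l-1$, all labeled $\sigma_j$. The output node has the equation (4.2), where $I$ is the set of ends of these chains and

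$$c=b\ell/\Psi(s\tau(\sigma)).$$

By (4.7), $|c|\le1$.

The whole system is a chain of $NK$ blocks of level $N$, starting at ground, with a common label $\pm1$. Its Jacobian is unit triangular, and $g\in E(1)$.

We claim that $u_i^*-u_a^*=b\ell$ in every block. This is clear at level $0$. If it holds at level $l-1$, then the $j$th chain of a level $l$ block ends at the value $u_a^*+s\sigma_j$, and (4.2) gives the claim. In particular, the last node of the system has the value $\pm NK\ell=\pm\frac12$.

Let $w_l$ be the largest deviation of $u^*$ from the input value within a block of level $l$. Then $w_0\le\ell$ and $w_l\le(K-1)\ell+w_{l-1}$, so $w_N\le Ns=\frac12$. Hence $\|u^*\|\le1$.

The matrix $J_*$ is the identity minus a nonnegative nilpotent matrix with row sums at most one. By the Neumann series, $\kappa$ is at most the number of nodes on a longest path of dependencies. Within a block of level $l$ this number is at most $(K+1)^l$. Thus $\kappa\le NK(K+1)^N\le(81N)^{N+2}$.

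When the method selects its $k$th point, choose the vector $\sigma$ of each level $k$ block hidden from the first $k$ points, restricted to that block's set $I$. All equations in blocks of level less than $k$ are then determined. The output equations of levels $k,\dots,N$ are reported without their last terms, which is correct as in Theorem 3. The common label at level $N$ is never revealed. For one of its two values the error is at least $\frac12$. □

Thus, from an arbitrary initial vector within $\delta$ of the solution, reducing the error below $\delta/2$ can require on the order of $\log\kappa/\log\log\kappa$ evaluations. This should be compared with (3.4).

Both constructions use equations in which many differences interact. We do not claim these lower bounds for the subclass (1.2a).

## 5. Applications.

In this section we verify (1.4) for several problems and state the resulting bounds. These are worst-case counts of exact linear solves; we report no computations.

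*Networks.* Consider (1.2a) on a network connected to ground, with $f$ diagonal. Suppose that

$$C_e'>0,\qquad\delta|C_e''|\le C_e',\qquad\delta|f_i''|\le f_i' \tag{5.1}$$

for every arc $e$ and node $i$. Each term of $g_i$ is a function of a single difference and satisfies (1.4) by itself, so $g\in E(\delta)$.

Condition (5.1) admits linear resistors, constant current sources, diodes $I_e(e^{t/V_e}-1)$ with $V_e\ge\delta$, and saturating elements $I_e\tanh(t/V_e)$ with $V_e\ge2\delta$. The orientations, voltage offsets and constants $I_e>0$ are arbitrary. Theorems 1 and 2 apply whenever an equilibrium exists.

*The semiconductor Poisson equation.* Let $v$ and $w$ be given, and suppose that (1.2b) is discretized as

$$\sum_jc_{ij}(u_i-u_j)+m_i\bigl(e^{u_i-v_i}-e^{w_i-u_i}-k_i\bigr)=0,\qquad c_{ij}\ge0,\quad m_i>0. \tag{5.2}$$

The sum may include boundary nodes with prescribed values. This covers the five-point scheme, and linear finite elements with lumped mass on nonobtuse triangulations. Condition (1.4) holds with $\delta=1$.

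Let $[\underline u,\overline u]$ contain the Dirichlet values and the zeros of the scalar functions $t\mapsto e^{t-v_i}-e^{w_i-t}-k_i$. The constant vectors $\underline u$ and $\overline u$ are a subsolution and a supersolution. Starting from either, we need at most

$$\bigl\lceil(\overline u-\underline u)/\ln2+\log_2\ln(1+1/\varepsilon)\bigr\rceil$$

steps. For example, if $\overline u-\underline u\le40$, then 63 linear solves give a nodal error of at most $10^{-12}$. This holds for every mesh of the form (5.2), however abrupt the junction. The fully coupled drift-diffusion system lies outside our hypotheses.

*Nonconvex Hamiltonians.* Discretize (1.2c), with zero boundary values, by central differences on a uniform grid of width $h$. Suppose that $H$ is twice continuously differentiable in $p$, and that

$$\|H_{pp}\|_2\le K,\qquad h\,|\partial H/\partial p_l|\le\nu,\qquad|H(x,0)|\le B$$

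everywhere. Each neighbor then has a coefficient of at least $\nu/(2h^2)$ in (1.3), while

$$|g_i''(y,y)|\le\frac K{2h^2}\sum_{j\text{ adjacent to }i}(y_i-y_j)^2 .$$

Hence $g\in E(\nu/K)$. The constants $-B$ and $B$ are a subsolution and a supersolution, so (1.8) applies with $R_0/\delta\le2BK/\nu$. The bound is independent of $h$, and $H$ need be neither convex nor concave.

*Matrix scaling.* Let $b$ and $c$ be positive vectors, each with sum one. Let $Q$ be a nonnegative matrix, multiplied by a constant so that its row sums are at most $b$ and its column sums at most $c$. We seek a matrix $P_{ij}=Q_{ij}e^{u_i-v_j}$ with row sums $b$ and column sums $c$. The *marginal error* of $P$ is the sum of the absolute errors in all these conditions.

**COROLLARY 4.** *Suppose that an exact scaling exists whose factors $e^{u_i}$ and $e^{-v_j}$ are at most a known number $K\ge1$. For $0<\varepsilon\le1$, a scaling with marginal error at most $\varepsilon$ can be found by solving at most*

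$$2\log_2(K/\varepsilon)+\log_2\ln(1+5/\varepsilon)+6$$

*symmetric, diagonally dominant linear systems, whose graph is the bipartite graph of $Q$.*

*Proof.* As in [7], we regularize the usual convex functional. Put $\mu=\varepsilon/(4K)$ and

$$V=\sum_{i,j}P_{ij}-b^Tu+c^Tv,\qquad W=b^Te^u+c^Te^{-v}.$$

Let $g$ be the gradient of the coercive function $V+\mu W$. Its components are

$$\sum_jP_{ij}+\mu b_ie^{u_i}-b_i,\qquad c_j-\sum_iP_{ij}-\mu c_je^{-v_j}.$$

This is a network satisfying (5.1) with $\delta=1$. The constants $u=\ln(\mu/2)$, $v=\ln\mu$ form a subsolution.

At the zero of $g$, the first equations give $e^{u_i}\le1/\mu$. The second then give $e^{v_j}\le1/\mu+\mu\le2/\mu$. Hence

$$R_0\le\ln(2/\mu^2)=\ln(32K^2/\varepsilon^2).$$

The exact scaling minimizes $V$ and has $W\le2K$. Therefore $W\le2K$ also at the minimizer of $V+\mu W$. There the marginal error equals $\mu W\le\varepsilon/2$, and $\sum P_{ij}\le1$.

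A subsolution within $\varepsilon/5$ of this minimizer changes each $P_{ij}$ by a factor between $e^{-\varepsilon/5}$ and $e^{\varepsilon/5}$. This adds at most $2(e^{\varepsilon/5}-1)\le\varepsilon/2$ to the marginal error. Now apply (1.8) with tolerance $\varepsilon/5$. □

Corollary 4 replaces the box-constrained subproblems of [1] and [7] by ordinary linear systems, and their product of logarithms by a sum. It concerns the number of Newton-like steps. When $\log K$ is very large compared with the size of $Q$, the interior point methods of [6] and [7] have better bounds on total work.
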